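# Convexity of Non-homogeneous Quadratic Functions on Hyperbolic Sets of Revolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the hyperbolic convexity of non-homogeneous quadratic functions on every convex subset of $\mathbb H^n$ that has nonempty interior and is rotationally symmetric about a totally geodesic subspace of dimension $d\le n-2$. This includes the whole space, balls and, for $n\ge3$, horoballs and half-spaces. The exact modulus of convexity is an infimum, over $2d+3$ scalars, of an explicit concave maximization problem in three variables. On the whole space we also give a single semidefinite condition that is sufficient for convexity, and that every convex quadratic function satisfies once its linear term is multiplied by $8/9$.

## 1 Introduction

The hyperbolic space $\mathbb H^n$ is the basic geometry of negative curvature [15]. It is also a common setting for optimization, for example in the representation of hierarchical data [14]. Such problems often have high dimension and are posed on a ball, where their complexity depends on bounds for the intrinsic Hessian [6]. It is therefore useful to have convexity criteria that apply to subsets and whose number of variables does not grow with $n$.

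Ferreira, Németh and Zhu studied the functions

$$f(p)=p^\top Ap+b^\top p+c,\qquad A=A^\top\in\mathbb R^{(n+1)\times(n+1)},\quad b\in\mathbb R^{n+1},\quad c\in\mathbb R,\tag{1}$$

in the hyperboloid model. They characterized convexity for $b=0$ by a linear matrix inequality [8]. For general $b=(\bar b,b_{n+1})$, they proved that $f$ is convex on $\mathbb H^n$ if and only if $b_{n+1}+\varphi(\bar b,A)\ge0$, where $\varphi$ is a non-convex infimum over $2n$ variables [9, Theorem 3.2]. They also gave a semidefinite sufficient condition [9, Theorem 3.1]. Related questions on the sphere are treated in [4, 7].

Our purpose is to strengthen both theorems of [9].

Theorem 3.1 gives the exact modulus of convexity of (1) on any convex set of revolution with nonempty interior and axis of dimension $d\le n-2$. The non-convex part of the formula has $2d+3$ variables. For balls and for the whole space this number is three. If $d\le n-3$, one more variable suffices for a larger class of functions. For a suitable axis, this class contains the quadratic functions of the Klein and Poincaré models. For rational data in (1) and a fixed number of linear constraints, decidability in polynomial time already follows from general algorithms of real algebraic geometry [10]. The contribution here is the explicit formula.

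Theorem 3.2 concerns the whole space. It gives one semidefinite condition, linear in $(A,b)$, which describes convexity up to the factor $8/9$ in $b$, for all $n\ge2$. The sufficient condition of [9] admits no such factor. We also show that our condition is not exact.

The first theorem rests on a min–max formula for a weighted Procrustes problem with two columns. With arbitrarily many columns, that problem is NP-hard [17]. Convex relaxations of such problems are known to be exact under additional hypotheses, see [2, 5, 19]. Our formula holds for arbitrary data. Its proof adapts the step along an eigenvector used in the hard case of the trust region problem [12]. The condition in the second theorem combines the idea of sos-convexity [1, 11] with an affine term of the kind used by Sturm and Zhang [18].

Section 1.1 fixes notation, and Sect. 2 collects the geometric facts we need. The results are stated and proved in Sect. 3. Section 4 lists some open questions.

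### 1.1 Notation and Basic Results

Throughout, $n\ge2$. The Euclidean norm is $|\cdot|$, and $e^i$ is the $i$-th unit vector. For $z\in\mathbb R^{n+1}$ we write $z=(\bar z,z_{n+1})$. For a symmetric matrix $M$ we put $M[z]:=z^\top Mz$. The relations $M\succeq0$ and $M\succ0$ denote positive semidefiniteness and positive definiteness. The unit circle of $\mathbb R^2$ is $S^1$.

We use two standard duality results. The first is [20, Theorem 3.1].

**Lemma 1.1** *If a semidefinite program is strictly feasible and its dual is feasible, then their values coincide and the dual value is attained.*

The second is Fenchel duality combined with biconjugation [16, Theorems 31.1 and 12.2].

**Lemma 1.2** *Let $\psi,g:\mathbb R^n\to\mathbb R$ be convex, and suppose that $\psi^\#(\pi):=\sup_q\,(2q^\top\pi-\psi(q))$ is finite everywhere. If $\psi^\#+g\ge0$, then there is a $q$ such that $2q^\top\pi-\psi(q)+g(\pi)\ge0$ for all $\pi$.*

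## 2 Basic Results About the Hyperbolic Space

Let $J:=\operatorname{diag}(1,\dots,1,-1)$ and $\langle z,w\rangle:=z^\top Jw$. We use the same bracket in every dimension. The hyperbolic space and the Lorentz cone are

$$\mathbb H^n:=\{p\in\mathbb R^{n+1}:\langle p,p\rangle=-1,\ p_{n+1}>0\},\qquad \mathscr L:=\{z:z_{n+1}\ge|\bar z|\}.$$

The isometries of $\mathbb H^n$ are the linear maps that preserve $\langle\cdot,\cdot\rangle$ and $\mathscr L$, see [15]. Put

$$\mathcal U:=\{(p,v):\langle p,p\rangle=-1,\ \langle v,v\rangle=1,\ \langle p,v\rangle=0\},\qquad \mathcal U_+:=\{(p,v)\in\mathcal U:p\in\mathbb H^n\}.$$

Thus $\mathcal U$ involves both sheets of the hyperboloid. The unit speed geodesics of $\mathbb H^n$ are the curves $\gamma(\theta)=p\cosh\theta+v\sinh\theta$ with $(p,v)\in\mathcal U_+$. We write $H_f(p,v):=(f\circ\gamma)''(0)$. For the function (1), this equals

$$H_{A,b}(p,v):=2A[p]+2A[v]+b^\top p.\tag{2}$$

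Adding a multiple of $J$ to $A$ does not change (2) on $\mathcal U$.

A set $\mathcal C\subseteq\mathbb H^n$ is *hyperbolically convex* if it contains the geodesic segment between any two of its points. A function is *hyperbolically convex on $\mathcal C$* if it is convex along these segments.

Suppose that such a set has nonempty interior, so that it lies in the closure of its interior. Then a function $f$ of class $C^2$ near $\mathcal C$ is hyperbolically convex on $\mathcal C$ if and only if its *modulus*

$$\delta(f,\mathcal C):=\inf\{H_f(p,v):(p,v)\in\mathcal U_+,\ p\in\mathcal C\}$$

is nonnegative. A positive modulus is the best constant of strong convexity.

We need the following necessary condition, which is [9, Proposition 3.2].

**Lemma 2.1** *If (1) is hyperbolically convex on $\mathbb H^n$, then $A+\mu J\succeq0$ for some $\mu\in\mathbb R$.*

Next we describe our domains. Fix $d\ge0$, put $m:=n-d$, and split vectors as

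$$p=(x,t),\qquad v=(y,s),\qquad x,y\in\mathbb R^m,\quad t,s\in\mathbb R^{d+1}.$$

**Definition 2.1** A set $\mathcal C\subseteq\mathbb H^n$ is a *set of revolution with axis of dimension $d$* if, after an isometry,

$$\mathcal C=\{(x,t)\in\mathbb H^n:t\in T\},\tag{3}$$

where $T$ is the projection of $\mathcal C$ to $\mathbb R^{d+1}$. The axis is the copy $\{x=0\}$ of $\mathbb H^d$.

**Example 2.1** Balls, horoballs and half-spaces have the form $\{p:\langle u,p\rangle\ge\beta\}$. Given $k$ of them, their vectors $u$ and one point of $\mathbb H^n$ span a Lorentzian subspace of dimension at most $k+1$. An isometry maps this subspace to $\{x=0\}$. Hence the intersection of the $k$ sets is a set of revolution with $d\le k$. For a single ball, and for $\mathbb H^n$, one can take $d=0$.

## 3 Hyperbolically Convex Quadratic Functions

We begin with a problem about matrices with two columns. Let $m\ge2$ and $\alpha_1\le\dots\le\alpha_m$. Let $M$ be a symmetric $2\times2$ matrix, and let $g_1,\dots,g_m\in\mathbb R^2$. For $X\in\mathbb R^{m\times2}$ with rows $r_1^\top,\dots,r_m^\top$, define

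$$E(X):=\sum_{i=1}^m\big(\alpha_iM[r_i]+2g_i^\top r_i\big).\tag{4}$$

The next lemma shows that an additional row $z^\top$, with a suitable weight $\alpha$, can be absorbed by the existing rows.

**Lemma 3.1** *Let $X\in\mathbb R^{m\times2}$, $z\in\mathbb R^2$ and $\alpha\in\mathbb R$. Assume that either $M[z]\ge0$ and $\alpha\ge\alpha_2$, or $M[z]\le0$ and $\alpha\le\alpha_{m-1}$. Then there is an $X'\in\mathbb R^{m\times2}$ with*

$$X'^\top X'=X^\top X+zz^\top,\qquad E(X')\le E(X)+\alpha M[z].$$

*Proof* We may assume $z\ne0$. The requirement $X^\top w\in\mathbb Rz$ is one linear equation in $w\in\mathbb R^m$. Choose a unit solution in $\operatorname{span}(e^1,e^2)$ in the first case, and in $\operatorname{span}(e^{m-1},e^m)$ in the second. Write $X^\top w=\kappa z$ and $X_\theta:=X+\theta wz^\top$. Then

$$X_\theta^\top X_\theta=X^\top X+(\theta^2+2\kappa\theta)zz^\top.$$

The function $\theta\mapsto E(X_\theta)-\alpha(\theta^2+2\kappa\theta)M[z]$ is a polynomial of degree at most two. Its coefficient of $\theta^2$ is $M[z]\sum_i(\alpha_i-\alpha)w_i^2\le0$, so it is concave. The equation $\theta^2+2\kappa\theta=1$ has one negative and one positive root. At one of these roots the function is at most its value $E(X)$ at zero. Take $X'=X_\theta$ for that root. ∎

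To state the min–max formula, choose an index set $\mathcal I$ in one of two ways:

$$\mathcal I=\{1\}\quad\text{if }M\succeq0,\qquad\text{or}\qquad \mathcal I=\{1,m\}\quad\text{if }m\ge3.\tag{5}$$

Let $\Gamma\succeq0$ be a $2\times2$ matrix, and let $\omega=(\omega_i)_{i\in\mathcal I}$ with $\omega_i\in S^1$. For a symmetric $2\times2$ matrix $\Lambda$, put $N_i:=\alpha_iM-\Lambda$. Define

$$\Psi(\omega):=\sup_\Lambda\Big\{\operatorname{tr}(\Lambda\Gamma)-\sum_{i\in\mathcal I}\frac{(g_i^\top\omega_i)^2}{N_i[\omega_i]}-\sum_{i\notin\mathcal I}g_i^\top N_i^{-1}g_i\Big\},\tag{6}$$

where $\Lambda$ is subject to $N_i[\omega_i]>0$ for $i\in\mathcal I$ and $N_i\succ0$ for $i\notin\mathcal I$. This is a concave maximization problem in three variables. Its objective can be evaluated in $O(m)$ operations.

**Proposition 3.1** *For either choice in (5),*

$$\min\{E(X):X^\top X=\Gamma\}=\min_\omega\Psi(\omega).$$

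*Proof* Denote the left side by $V$. It is attained, because the feasible set is compact and, since $m\ge2$, nonempty.

Fix $\omega$. Let $P_i$ be the column $\omega_i$ if $i\in\mathcal I$, and the $2\times2$ identity matrix otherwise. Consider the semidefinite program

$$\sup_{\Lambda,\eta}\Big\{\operatorname{tr}(\Lambda\Gamma)-\sum_i\eta_i:\ \begin{pmatrix}P_i^\top N_iP_i&P_i^\top g_i\\ g_i^\top P_i&\eta_i\end{pmatrix}\succeq0,\quad i=1,\dots,m\Big\}.$$

It is strictly feasible: take for $\Lambda$ a large negative multiple of the identity, and take the $\eta_i$ large. Its value is therefore the supremum over strictly feasible points. By Schur complements, this value is $\Psi(\omega)$. The dual program is

$$\min_{R_i,\xi_i}\Big\{\sum_i\big(\alpha_i\operatorname{tr}(MP_iR_iP_i^\top)+2g_i^\top P_i\xi_i\big):\ R_i\succeq\xi_i\xi_i^\top,\ \ \sum_iP_iR_iP_i^\top=\Gamma\Big\}.\tag{7}$$

Since $2\notin\mathcal I$, a feasible point is obtained by taking $R_2=\Gamma$ and all other variables zero. By Lemma 1.1, problem (7) has a solution, with value $\Psi(\omega)$.

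For $i\in\mathcal I$, the variables $R_i$ and $\xi_i$ are scalars. Replacing $\xi_i$ by one of $\pm\sqrt{R_i}$ does not increase the objective, so we may assume $R_i=\xi_i^2$. For $i\notin\mathcal I$, write $R_i-\xi_i\xi_i^\top=z_{i1}z_{i1}^\top+z_{i2}z_{i2}^\top$. The matrix $X$ with rows $(P_i\xi_i)^\top$ then satisfies

$$\Gamma=X^\top X+\sum_{i\notin\mathcal I}\sum_{j=1}^2z_{ij}z_{ij}^\top,\qquad \Psi(\omega)=E(X)+\sum_{i\notin\mathcal I}\sum_{j=1}^2\alpha_iM[z_{ij}].$$

By (5), Lemma 3.1 applies to each pair $(z_{ij},\alpha_i)$. Applying it to these pairs in turn gives an $X'$ with $X'^\top X'=\Gamma$ and $E(X')\le\Psi(\omega)$. Hence $V\le\Psi(\omega)$ for every $\omega$.

Conversely, let $X$ attain $V$. Choose $\omega$ with $r_i\in\mathbb R\omega_i$ for $i\in\mathcal I$, and write $r_i=P_i\xi_i$ for all $i$. With $R_i=\xi_i\xi_i^\top$ we obtain a feasible point of (7) of value $V$. Thus $\Psi(\omega)\le V$ for this $\omega$. ∎

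**Remark 3.1** Without the directions $\omega_i$, formula (6) is the usual Lagrangian dual, which can have a gap. For $M=\Gamma=I$ and all $g_i=0$, that dual gives $2\alpha_1$, whereas the minimum is $\alpha_1+\alpha_2$.

We now consider, on a set (3), the functions

$$f(x,t)=\rho(t)\,x^\top Dx+h(t)^\top x+\chi(t).\tag{8}$$

Here $D$ is symmetric, and $\rho$, $\chi$ and $h=(h_1,\dots,h_m)$ are of class $C^2$ near $T$. Orthogonal changes of $x$ preserve (3), so we take $D=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$ with $\alpha_1\le\dots\le\alpha_m$. Every function (1) has the form (8) with $\rho\equiv1$, whatever the axis.

For a function $u$ of $t$, put

$$\dot u:=\nabla u(t)^\top s,\qquad \ddot u:=\nabla^2u(t)[s]+\nabla u(t)^\top t.$$

Let $\Psi(t,s,\omega)$ be the value of (6) for the data

$$\Gamma(t,s):=\begin{pmatrix}-1-\langle t,t\rangle&-\langle t,s\rangle\\-\langle t,s\rangle&1-\langle s,s\rangle\end{pmatrix},\quad M:=\begin{pmatrix}\ddot\rho+2\rho&2\dot\rho\\2\dot\rho&2\rho\end{pmatrix},\quad g_i:=\begin{pmatrix}(\ddot h_i+h_i)/2\\ \dot h_i\end{pmatrix}.\tag{9}$$

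**Theorem 3.1** *Let $\mathcal C$ be a hyperbolically convex set of the form (3) with nonempty interior, and let $f$ be given by (8). Assume one of the following:*

(i) *$\rho\equiv1$, $d\le n-2$ and $\mathcal I=\{1\}$;*

(ii) *$\rho$ is arbitrary, $d\le n-3$ and $\mathcal I=\{1,m\}$.*

*Then*

$$\delta(f,\mathcal C)=\inf\big\{\ddot\chi+\Psi(t,s,\omega):\ t\in T,\ s\in\mathbb R^{d+1},\ \Gamma(t,s)\succeq0,\ \omega\in(S^1)^{\mathcal I}\big\}.\tag{10}$$

*In particular, $f$ is hyperbolically convex on $\mathcal C$ if and only if the right side is nonnegative. The infimum is over $2d+3$ scalars in case (i), and over $2d+4$ scalars in case (ii).*

*Proof* Let $p=(x,t)$ and $v=(y,s)$, and let $X$ be the matrix with columns $x$ and $y$. The conditions $(p,v)\in\mathcal U_+$ and $p\in\mathcal C$ hold exactly when $t\in T$ and $X^\top X=\Gamma(t,s)$. Since $m\ge2$, such an $X$ exists if and only if $\Gamma(t,s)\succeq0$.

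Along the geodesic determined by $(p,v)$ we have $x'=y$, $x''=x$, $t'=s$ and $t''=t$ at $\theta=0$. So $\dot u$ and $\ddot u$ are the first two derivatives of $u(t)$ along it. Differentiating (8) twice gives

$$H_f(p,v)=(\ddot\rho+2\rho)D[x]+4\dot\rho\,x^\top Dy+2\rho D[y]+(\ddot h+h)^\top x+2\dot h^\top y+\ddot\chi.$$

This is $E(X)+\ddot\chi$ for the data (9). In case (i) we have $M=2I$, and in case (ii) we have $m\ge3$. Thus (5) holds. By Proposition 3.1, the minimum of $H_f$ for fixed $(t,s)$ is $\ddot\chi+\min_\omega\Psi(t,s,\omega)$. Taking the infimum over $(t,s)$ proves (10). ∎

For balls, the criterion can be written in the form used in [9]. After an orthogonal change of $\bar p$, let

$$A=\begin{pmatrix}\bar A&a\\a^\top&\sigma\end{pmatrix},\qquad \bar A=\operatorname{diag}(\alpha_1,\dots,\alpha_n),\qquad\alpha_1\le\dots\le\alpha_n.$$

**Corollary 3.1** *Let $0<r\le\infty$. For $t,s\in\mathbb R$ and $\omega\in S^1$, let $\Psi(t,s,\omega)$ be given by (6) with*

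$$\mathcal I=\{1\},\qquad M=2I,\qquad \Gamma=\begin{pmatrix}t^2-1&ts\\ts&s^2+1\end{pmatrix},\qquad g_i=\begin{pmatrix}2ta_i+b_i/2\\2sa_i\end{pmatrix}.$$

*Then (1) is hyperbolically convex on the ball with center $e^{n+1}$ and radius $r$ if and only if $b_{n+1}+\varphi_r(\bar b,A)\ge0$, where*

$$\varphi_r(\bar b,A):=\inf\Big\{\frac{2\sigma(t^2+s^2)+\Psi(t,s,\omega)}{t}:\ \sqrt{1+s^2}\le t\le\cosh r,\ \ \omega\in S^1\Big\}.$$

*Moreover, $\varphi_\infty$ equals the function $\varphi$ of [9, Theorem 3.2].*

*Proof* Apply Theorem 3.1(i) with $d=0$, $h(t)=2ta+\bar b$ and $\chi(t)=\sigma t^2+b_{n+1}t+c$. Then $\ddot\chi=2\sigma(t^2+s^2)+b_{n+1}t$, and $\Gamma\succeq0$ means $t^2\ge1+s^2$. Division by $t>0$ gives the criterion.

Neither $\varphi_\infty$ nor $\varphi$ depends on $b_{n+1}$, and both criteria accept the same values of $b_{n+1}$. Hence $\varphi_\infty=\varphi$. ∎

**Example 3.1** The Klein, Poincaré ball and Poincaré half-space coordinates of $p$ are

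$$\frac{\bar p}{p_{n+1}},\qquad\frac{\bar p}{1+p_{n+1}},\qquad\frac{(p_1,\dots,p_{n-1},1)}{p_{n+1}-p_n}.$$

A quadratic polynomial in one of these coordinate systems is a function (1) divided by the square of the denominator $\ell$. After enlarging the axis by at most one dimension, $\ell$ depends only on $t$. The function then has the form (8) with $\rho=\ell^{-2}$. Theorem 3.1(ii) applies if the enlarged axis has dimension at most $n-3$.

**Remark 3.2** The proof of Theorem 3.1 also works on the unit sphere, where geodesics satisfy $p''=-p$. There one uses

$$\ddot u=\nabla^2u(t)[s]-\nabla u(t)^\top t,\qquad \Gamma=\begin{pmatrix}1-|t|^2&-t^\top s\\-t^\top s&1-|s|^2\end{pmatrix},$$

and one replaces $\ddot\rho+2\rho$ and $\ddot h_i+h_i$ in (9) by $\ddot\rho-2\rho$ and $\ddot h_i-h_i$. For convex caps, this answers the question about the sphere raised in [9, Sect. 4].

The problem becomes hard when the dimension of the axis is unrestricted. Recall that a symmetric matrix $C$ is *copositive* if $C[z]\ge0$ for all $z$ with nonnegative entries.

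**Proposition 3.2** *Let $k\le n$, let $C$ be a symmetric $k\times k$ matrix with operator norm $\|C\|$, and write $p':=(p_1,\dots,p_k)$. Put*

$$f(p):=C[p']+\beta p_{n+1},\qquad \mathcal C_k:=\{p\in\mathbb H^n:p_1,\dots,p_k\ge0\}.$$

*If $f$ is hyperbolically convex on $\mathcal C_k$, then $C$ is copositive. The converse holds if $\beta\ge4\|C\|$.*

*Proof* Suppose that $C[z]<0$ for a nonnegative unit vector $z$. Along the ray $(z\sinh\theta,0,\cosh\theta)$, $\theta\ge0$, the second derivative of $f$ is $2C[z]\cosh2\theta+\beta\cosh\theta$. This is negative for large $\theta$.

Now let $C$ be copositive, and let $(p,v)\in\mathcal U_+$ with $p\in\mathcal C_k$. Put $\kappa:=v_{n+1}/p_{n+1}$ and $w:=v-\kappa p$. Then $w_{n+1}=0$, so $|w|^2=\langle w,w\rangle=1-\kappa^2$. In particular, $|w|\le1$ and $2|\kappa||w|\le1$. Therefore

$$C[v']=\kappa^2C[p']+2\kappa\,p'^\top Cw'+C[w']\ge-2\|C\|p_{n+1}.$$

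By (2), $H_f(p,v)\ge(\beta-4\|C\|)p_{n+1}$. ∎

Testing copositivity is co-NP-complete [13]. Hence deciding the convexity of (1) on $\mathcal C_k$ is co-NP-hard when $k$ and $n$ are part of the input.

Moreover, for $k\ge5$ the copositive cone is not a projection of the feasible set of a semidefinite program [3]. By Proposition 3.2, that cone is a projection of a linear section of the cone of pairs $(A,b)$ for which (1) is convex on $\mathcal C_k$. So the latter cone has no semidefinite description either.

We now turn to the whole space, where one semidefinite program comes close to describing convexity. Let $\mathcal K$ be the cone of pairs $(A,b)$ for which (1) is hyperbolically convex on $\mathbb H^n$. Let $\zeta(p,v)$ be the vector of length $(n+2)(n+3)/2$ with entries

$$1,\qquad p_i,\qquad v_i,\qquad p_iv_j-p_jv_i\quad(i<j).$$

Denote by $\Sigma$ the cone of functions $Q[\zeta]$ on $\mathcal U$ with $Q\succeq0$.

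**Definition 3.1** The cone $\mathcal S$ consists of the pairs $(A,b)$ for which there are a matrix $Q\succeq0$ and an affine function $\ell$, nonnegative on $\mathbb H^n$, such that

$$H_{A,b}(p,v)=Q[\zeta(p,v)]+\ell(p)\qquad\text{for all }(p,v)\in\mathcal U.\tag{11}$$

Identity (11) amounts to finitely many linear equations in $(A,b,Q,\ell)$. The function $u^\top p-\kappa$ is nonnegative on $\mathbb H^n$ exactly when $u_{n+1}\ge(|\bar u|^2+\max(\kappa,0)^2)^{1/2}$. Thus $\mathcal S$ is described by one semidefinite feasibility problem. Like $\mathcal K$, it is invariant under isometries and under adding multiples of $J$ to $A$.

**Lemma 3.2** *The cone $\mathcal S$ is closed.*

*Proof* Suppose that a polynomial $P$ vanishes on $\mathcal U_+$, and let $(p,v)\in\mathcal U_+$. The entire function

$$\theta\mapsto P(p\cosh\theta+v\sinh\theta,\ p\sinh\theta+v\cosh\theta)$$

vanishes on $\mathbb R$, hence also where $e^\theta=-1$. So $P(-p,-v)=0$. It is therefore enough to require (11) on $\mathcal U_+$. We may also delete entries of $\zeta$ until the remaining ones are a basis of their span as functions on $\mathcal U_+$.

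Take a convergent sequence in $\mathcal S$, with corresponding $Q_j$ and $\ell_j$. Both $Q_j[\zeta]$ and $\ell_j$ are nonnegative on $\mathcal U_+$, so both sequences are bounded at each point of it. The values of $\zeta$ span the ambient space, and $\mathbb H^n$ affinely spans $\mathbb R^{n+1}$. Hence the matrices $Q_j\succeq0$ and the coefficients of $\ell_j$ are bounded. A convergent subsequence gives (11) for the limit. ∎

To construct elements of $\Sigma$, we add one coordinate. Equip $\mathbb R^{n+2}$ with the form $G:=\operatorname{diag}(J,2)$, and put $\hat p:=(p,1)$ and $\hat v:=(v,0)$. Then $(p,v)\in\mathcal U$ exactly when $\hat p,\hat v$ are $G$-orthonormal, meaning that $G[\hat p]=G[\hat v]=1$ and $\hat p^\top G\hat v=0$.

**Lemma 3.3** *Let $B\succeq0$ satisfy $G[z]-B[z]=l_1(z)^2-l_0(z)^2$ for two linear forms $l_0,l_1$ on $\mathbb R^{n+2}$. Then $B[\hat p]+B[\hat v]-1\in\Sigma$.*

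*Proof* Let $Z$ have columns $\hat p,\hat v$, let $Y:=B^{1/2}Z$, and let $L$ be the $2\times2$ matrix with rows $l_1Z$ and $l_0Z$. On $\mathcal U$ we have $I-Y^\top Y=L^\top\operatorname{diag}(1,-1)L$. Taking determinants gives

$$B[\hat p]+B[\hat v]-1=\operatorname{tr}(Y^\top Y)-1=\det(Y^\top Y)+(\det L)^2.$$

By the Cauchy–Binet formula, the right side is a sum of squares of linear combinations of the $2\times2$ minors of $Z$. Up to sign, these minors are entries of $\zeta$. ∎

The next proof uses the reflection argument familiar from the trust region problem [12], followed by a Lorentzian form of Ky Fan's principle for sums of eigenvalues.

**Lemma 3.4** *Let $A\succ0$, and assume that $b^\top w\neq0$ for every eigenvector $w$ of $JA$. If $H_{A,b}\ge0$ on all of $\mathcal U$, then $H_{A,b}\in\Sigma$.*

*Proof* Since $A\succ0$, the function $H_{A,b}$ attains its minimum on $\mathcal U$ at some $(p_*,v_*)$. The gradients of the three constraints are independent. Hence there are multipliers with

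$$Ap_*+b/4=\lambda_{11}Jp_*+\lambda_{12}Jv_*,\qquad Av_*=\lambda_{12}Jp_*+\lambda_{22}Jv_*.$$

Multiplying these equations by $v_*^\top$ and $p_*^\top$, respectively, gives $b^\top v_*/4=2\lambda_{12}$. If $\lambda_{12}=0$, then $v_*$ is an eigenvector of $JA$ with $b^\top v_*=0$. So $\lambda_{12}\ne0$.

Put $\tau:=2\lambda_{11}-b^\top p_*/4$ and

$$\hat A:=\begin{pmatrix}A&b/4\\b^\top/4&\tau\end{pmatrix},\qquad\text{so that}\qquad\tfrac12H_{A,b}(p,v)=\hat A[\hat p]+\hat A[\hat v]-\tau.\tag{12}$$

The preceding equations say that $\hat AZ=GZ\Lambda$, where $Z$ has columns $\hat p_*,\hat v_*$ and $\Lambda=(\lambda_{ij})$ is symmetric. Let $W$ be the range of $Z$, and let $\varepsilon(z)$ denote the last coordinate of $z$. Diagonalize $\Lambda$ orthogonally. Since $\lambda_{12}\neq0$, we obtain a $G$-orthonormal basis $z_1,z_2$ of $W$ with

$$\hat Az_i=\nu_iGz_i,\qquad\nu_1<\nu_2,\qquad\varepsilon(z_i)\ne0,\qquad\varepsilon(z_1)^2+\varepsilon(z_2)^2=1.$$

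The minimum of $\frac12H_{A,b}$ is $\nu_1+\nu_2-\tau\ge0$.

Every $G$-orthonormal pair $z,z'$ with $\varepsilon(z)^2+\varepsilon(z')^2=1$ is a rotation of a pair $\hat p,\hat v$ with $(p,v)\in\mathcal U$. Hence such a pair satisfies

$$\hat A[z]+\hat A[z']\ge\nu_1+\nu_2.\tag{13}$$

Let $\{i,j\}=\{1,2\}$ and $S_i:=\hat A-\nu_iG$, and let $\perp$ refer to $G$. We claim that $S_i\succeq0$ on $z_j^\perp$.

The subspace $V:=\{w\in z_j^\perp:\varepsilon(w)=0\}$ has dimension $n\ge2$. Since $G$ is Lorentzian, it does not vanish identically on $V$. Also $V\neq W^\perp$, because $e^{n+2}\notin W$. Consequently, the vectors $w\in V$ with $G[w]\ne0$ and $w^\top Gz_i\ne0$ are dense in $V$.

For such a $w$, apply (13) to

$$z=z_i-2\frac{w^\top Gz_i}{G[w]}\,w,\qquad z'=z_j.$$

This gives $S_i[z]\ge0$. Since $S_iz_i=0$, it follows that $S_i[w]\ge0$. By density and the decomposition $z_j^\perp=V\oplus\mathbb Rz_i$, the claim follows.

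Thus $S_1$ and $S_2$ are positive semidefinite on $W^\perp$. Their difference is a nonzero multiple of $G$, which is nondegenerate there. So $S_1+S_2\succ0$ on $W^\perp$, and $\hat A$ and $G$ can be diagonalized simultaneously on that subspace. Together with $z_1,z_2$, this gives coordinates $\xi_0,\dots,\xi_{n+1}$ on $\mathbb R^{n+2}$ in which

$$G[z]=-\xi_0^2+\sum_{k\ge1}\xi_k^2,\qquad\hat A[z]=-\nu_0\xi_0^2+\sum_{k\ge1}\nu_k\xi_k^2,\qquad\nu_0\le\nu_1<\nu_2\le\nu_k\quad(k\ge3).$$

Put $B[z]:=\sum_{k\ge2}\xi_k^2$ and $R:=S_1-(\nu_2-\nu_1)B$. Then $R\succeq0$, and (12) gives

$$\tfrac12H_{A,b}=R[\hat p]+R[\hat v]+(\nu_2-\nu_1)\big(B[\hat p]+B[\hat v]-1\big)+(\nu_1+\nu_2-\tau)$$

on $\mathcal U$. By Lemma 3.3, this function belongs to $\Sigma$. ∎

**Theorem 3.2** *For every $n\ge2$, the following statements hold:*

(i) *If $(A,b)\in\mathcal S$, then (1) is hyperbolically convex on $\mathbb H^n$.*

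(ii) *If (1) is hyperbolically convex on $\mathbb H^n$, then $(A,\frac89b)\in\mathcal S$.*

*Proof* Item (i) holds because both terms in (11) are nonnegative on $\mathcal U_+$.

For item (ii), we first make some reductions. By Lemma 2.1 we may assume $A\succeq0$. By Lemma 3.2 it suffices to treat $A+\epsilon I$ for each $\epsilon>0$. So we may assume that $A\succ0$ and that $H_{A,b}\ge\epsilon'|p|^2$ on $\mathcal U_+$ for some $\epsilon'>0$.

Simultaneous diagonalization of $A$ and $J$ gives an isometry that makes $A$ diagonal. The lower bound persists, with another $\epsilon'$. Since $|p|\ge1$, small changes of $b$ and increases of the diagonal entries of $A$ keep the pair in $\mathcal K$. Using Lemma 3.2 again, we may assume that the diagonal entries of $JA$ are distinct and that no entry of $b$ is zero.

*Case $b_{n+1}<0$.* Changing the signs of $p_{n+1}$ and $v_{n+1}$ maps $\mathcal U_+$ onto $\mathcal U\setminus\mathcal U_+$ and increases $H_{A,b}$. Hence $H_{A,b}\ge0$ on $\mathcal U$. By Lemma 3.4, $H_{A,b}\in\Sigma$. Since also $H_{A,0}\in\Sigma$, we obtain

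$$H_{A,8b/9}=\tfrac89H_{A,b}+\tfrac19H_{A,0}\in\Sigma.$$

*Case $b_{n+1}>0$.* Add a multiple of $J$ so that $A=\operatorname{diag}(\bar A,0)$ with $\bar A\succ0$. Parametrize $\mathbb H^n$ by $\pi:=\bar A^{1/2}\bar p\in\mathbb R^n$, and put

$$\lambda(\pi):=\lambda_{\min}(\bar A+\pi\pi^\top).$$

For every $u\in\mathbb R^n$, the matrix $\bar A(I+uu^\top)$ is similar to $\bar A^{1/2}(I+uu^\top)\bar A^{1/2}$. Hence

$$\min_{w\ne0}\frac{\bar A[w]}{(I+uu^\top)^{-1}[w]}=\lambda(\bar A^{1/2}u).\tag{14}$$

A tangent vector $v$ at $p$ is determined by $\bar v\in\mathbb R^n$, and $\langle v,v\rangle=(I+\bar p\bar p^\top)^{-1}[\bar v]$. By (2) and (14), the convexity of $f$ means that

$$|\pi|^2+\lambda(\pi)+\tfrac12b^\top p\ge0\qquad\text{for all }p\in\mathbb H^n.\tag{15}$$

Define

$$\psi(q):=|q|^2-\lambda(q/\sqrt2)=\max_{|w|=1}\big(|q|^2-\tfrac12(w^\top q)^2-\bar A[w]\big).$$

This function is convex and is bounded below by $\frac12|q|^2$ minus a constant. So $\psi^\#$ is finite. Taking $q=\frac43\pi$ in its definition gives

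$$\psi^\#(\pi)\ge\tfrac89|\pi|^2+\lambda_{\min}\big(\bar A+\tfrac89\pi\pi^\top\big)\ge\tfrac89\big(|\pi|^2+\lambda(\pi)\big).$$

The function $g(\pi):=\frac49b^\top p$ is convex, because $b_{n+1}>0$ and $p_{n+1}=\sqrt{1+|\bar p|^2}$. By (15), $\psi^\#+g\ge0$. Lemma 1.2 therefore provides a $q$ for which the affine function

$$\ell(p):=2q^\top\bar A^{1/2}\bar p-\psi(q)+\tfrac49b^\top p$$

is nonnegative on $\mathbb H^n$.

Put $u:=\bar A^{-1/2}q$, $\nu:=\lambda(q/\sqrt2)>0$ and $K:=(I+\frac12uu^\top)^{-1}$. Expansion gives

$$\tfrac12H_{A,8b/9}(p,v)-\ell(p)=\bar A[\bar p-u]+\bar A[\bar v]-\nu.\tag{16}$$

By (14), applied to $u/\sqrt2$, we have $\bar A-\nu K\succeq0$. For $z=(\bar z,z_{n+1},z_{n+2})$, define $B[z]:=K[\bar z-z_{n+2}u]$. Since $K=I-uu^\top/(2+|u|^2)$,

$$G[z]-B[z]=\frac{(u^\top\bar z+2z_{n+2})^2}{2+|u|^2}-z_{n+1}^2.$$

Thus Lemma 3.3 applies to $B$. The right side of (16) equals

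$$(\bar A-\nu K)[\bar p-u]+(\bar A-\nu K)[\bar v]+\nu\big(B[\hat p]+B[\hat v]-1\big),$$

so it belongs to $\Sigma$. Hence $(A,\frac89b)\in\mathcal S$. ∎

The factor $8/9$ cannot be replaced by $1$, even if squares of polynomials of arbitrary degree are admitted in (11).

**Proposition 3.3** *For $n\ge2$, the function*

$$f(p)=\tfrac53(p_1^2+\dots+p_{n-1}^2)+(p_{n+1}-p_n)^2+8p_n-4p_{n+1}$$

*is hyperbolically convex on $\mathbb H^n$. The corresponding function (2) is not the sum of a function nonnegative on $\mathcal U$ and an affine function of $p$ nonnegative on $\mathbb H^n$.*

*Proof* Write $H$ for the function (2), and let a prime denote the first $n-1$ coordinates. For $(p,v)\in\mathcal U_+$, put

$$y:=\frac1{p_{n+1}-p_n}>0,\qquad\kappa:=y(v_{n+1}-v_n),\qquad w:=v'-\kappa p'.$$

The last two coordinates of $v-\kappa p$ agree, so $k:=|w|^2=1-\kappa^2\in[0,1]$. Also $p_{n+1}+p_n=y(1+|p'|^2)$. With $\alpha=5/3$, we obtain

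$$\tfrac12H=\frac{2-k}{y^2}-\frac3y+y+(\alpha+y)|p'|^2+\alpha|\kappa p'+w|^2.$$

Let $\Delta:=\alpha(2-k)+y>0$. The minimum of the last two terms over $p'$ is $\alpha k(\alpha+y)/\Delta$. Substituting this value and using $k\ge k^2$, we find

$$\begin{aligned}\tfrac92y^2\Delta H&\ge3(y+2)(3y+10)(y-1)^2+(25y+61)(y-1)k+k+15k^2\\&\ge3(y+2)(3y+10)(y-1)^2+(25y+61)(y-1)k+16k^2.\end{aligned}$$

For $y\ge1$, all terms are nonnegative. For $0<y<1$, the last expression is a positive definite form in $(y-1,k)$, because

$$192(y+2)(3y+10)-(25y+61)^2=119+22y-49y^2>0.$$

This proves convexity.

Now suppose that $\frac12H-\ell\ge0$ on $\mathcal U$, where $\ell$ is affine and nonnegative on $\mathbb H^n$. For real $y\ne0$, the pair

$$p(y):=\Big(0,\frac{y-y^{-1}}2,\frac{y+y^{-1}}2\Big),\qquad v(y):=\Big(0,\frac{y+y^{-1}}2,\frac{y-y^{-1}}2\Big)$$

belongs to $\mathcal U$, and there $\frac12H=(y-1)^2(y+2)/y^2$.

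The function $\ell(p(y))$ is a linear combination of $y^{-1}$, $1$ and $y$. It is nonnegative for $y>0$ and vanishes at $y=1$. Hence it equals $\beta(y-1)^2/y$ for some $\beta$. The assumed inequality becomes $(y-1)^2((1-\beta)y+2)\ge0$ for all $y\neq0$, which forces $\beta=1$. But at $(p(1/2),e^1)\in\mathcal U_+$ we then have $\frac12H=\frac16$ and $\ell=\frac12$, a contradiction. ∎

**Remark 3.3** The sufficient condition of [9, Theorem 3.1(ii)] asks for $\lambda\ge0$ and $\mu\in\mathbb R$ such that $A-\lambda I+\mu J\succeq0$ and $b+4\lambda e^{n+1}\in\mathscr L$. Every such pair belongs to $\mathcal S$, because on $\mathcal U$

$$H_{I,-4e^{n+1}}=4(p_{n+1}-1)^2+4v_{n+1}^2+4(p_{n+1}-1).$$

That condition has no analogue of Theorem 3.2(ii). For the pair in Proposition 3.3 we have $A[e^n+e^{n+1}]=0$, which forces $\lambda=0$. Since $b\notin\mathscr L$, the condition fails for $(A,\theta b)$ for every $\theta>0$.

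## 4 Final Remarks

Theorem 3.1 extends the characterization of [9] to convex sets of revolution with nonempty interior and axis of codimension at least two. It gives the exact modulus, with a number of variables that depends only on the dimension of the axis. We do not claim that this number is minimal.

Two questions remain open for the whole space. The first is to find the best constant in Theorem 3.2(ii). By that theorem, Lemma 3.2 and Proposition 3.3, it lies in $[8/9,1)$. The second is whether $\mathcal K$ has an exact semidefinite description of a form other than (11).
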